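# A Short Proof of Global Convergence for a Trust Region and Affine Scaling Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Y. Li's global convergence theorem for the trust region and affine scaling method applied to a nonlinear $l_1$ problem. As in the original analysis, the data are twice continuously differentiable, the level set is compact, the model Hessians are bounded, and a full rank condition and explicit decrease conditions hold. Dual feasibility also requires strict complementarity, and the second-order conclusions further require exact Hessians. The proof uses a continuous multiplier function and one trust region lemma that serves all three optimality conditions.

**Key Words.** trust region, affine scaling, exact penalty, nonlinear $l_1$ problem, multiplier function, global convergence

## 1. Introduction

The method TRASM of Li [4] is designed for the problem

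$$\min_{x\in\Re^n}\ \Upsilon(x)\stackrel{\rm def}{=}f(x)+\|c(x)\|_1, \tag{1.1}$$

where $f:\Re^n\to\Re$ and $c:\Re^n\to\Re^m$ are twice continuously differentiable. Its main convergence result is Theorem 3.14 of [5]. Under the assumptions recalled below, that theorem derives complementarity, dual feasibility and second-order optimality from three conditions on the step.

The proof in [5], the only one we know, adapts the unconstrained theory of Moré [7] and Moré and Sorensen [8], as Coleman and Li [1] did for bound constraints. Much of its length comes from the jump of the gradient and of the multipliers where a function $c_i$ changes sign. It also imports several results from [4].

The purpose of this paper is to prove the same theorem more simply, without using any lemma of [4] or [5]. There are four simplifications.

- Adding $\mathrm{sgn}(c)$ to the multipliers removes their jump. The projected gradient is then seen to be continuous.
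- One trust region lemma replaces the separate subsequence arguments for the three optimality conditions.
- Cramer's rule shows directly that releasing a constraint gives a descent direction.
- One inequality bounds the stepsize along the solution of the subproblem. It needs neither convergence of the iterates nor any information on the size of the trust region multiplier.

Several ingredients have precedents. Continuous least squares multipliers, with constraint values on a diagonal, go back to Glad and Polak [3]. Lemma 3.3 localizes the classical arguments in [7, 8]; Manns [6] gives a related abstract first-order theory. The use of an eigenvector as a benchmark is as in [9], and Lemma 3.8 is from [8]. Stepsize estimates based on the optimality equations of the subproblem occur in [1, 5]. Second-order corrections are treated by Fletcher [2], and Lemma 3.2 is a uniform version of a theorem of [4] quoted in [5].

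Two hypotheses must be taken from the analysis in [5] rather than from its displayed statements. Firstly, the benchmark in (AC.2) may pass one breakpoint, as it does in Lemma 3.7 of [5]. Secondly, the second-order results use the exact Lagrangian Hessian, as assumed in and just before Lemma 3.9 of [5]. Two examples at the end of §3 show that the theorem is false if either is dropped.

We write $\|\cdot\|$ for the 2-norm, $[s;w]$ for a stacked vector, and set $\mathrm{sgn}(0)=1$. A subscript $k$ denotes evaluation at $x_k$ and is often omitted inside proofs. Throughout, the level set $\mathcal L=\{x:\Upsilon(x)\le\Upsilon(x_0)\}$ is compact. Open sets and neighborhoods are relative to $\mathcal L$.

## 2. Review of the Method TRASM

**Scaling Matrices and Multipliers.** Let

$$J=[\nabla c_1,\dots,\nabla c_m],\qquad \sigma=\mathrm{sgn}(c),\qquad a=\nabla f+J\sigma,\qquad D=\mathrm{diag}(|c|^{1/2}).$$

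We assume throughout:

**(AS.1)** $[J;-D]$ has full column rank on $\mathcal L$.

For a diagonal scaling $M$, put $A(M)=[J;-M]$ and $G(M)=J^TJ+M^2$, and let $N(M)=\{[s;w]:J^Ts=Mw\}$. The least squares multipliers and the projected gradient are

$$\lambda(M)=-G(M)^{-1}J^Ta,\qquad \bar g(M)=[g(M);h(M)]=[-a-J\lambda(M);\,M\lambda(M)]. \tag{2.1}$$

When the argument is omitted, $M=D$. The vector $\bar g(M)$ is the orthogonal projection of $-[a;0]$ onto $N(M)$. Hence

$$J^Tg(M)=M^2\lambda(M),\qquad a^Ts=-\bar g(M)^T\bar s\quad\text{for } \bar s=[s;w]\in N(M). \tag{2.2}$$

The Kuhn-Tucker conditions consist of *complementarity*, $\bar g=0$, and *dual feasibility*, $-2\le\sigma_i\lambda_i\le0$ for all $i$. *Strict complementarity* means that $|c_i|+\min(|\lambda_i|,|\sigma_i\lambda_i+2|)>0$ for all $i$.

Fix $\varepsilon>0$. The set $\mathcal V(x)$ consists of the indices $i$ for which

$$\sigma_i\lambda_i>0\ \text{ and }\ |c_i|<\varepsilon|\lambda_i|,\qquad\text{or}\qquad \sigma_i\lambda_i<-2\ \text{ and }\ |c_i|<\varepsilon|2+\sigma_i\lambda_i|.$$

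If $\mathcal V=\emptyset$, then $\mathcal D=D$. Otherwise, let $\imath\in\mathcal V$ minimize $|c_i|$, and obtain $\mathcal D$ from $D$ by setting the entry $(\imath,\imath)$ to 1. Iteration $k$ uses a scaling $\mathcal M_k\in\{D_k,\mathcal D_k\}$.

**Approximations.** The symmetric matrices $B_k$ are assumed to be uniformly bounded. The model $\Gamma_k(s)$ is either $\phi_k(s)$ or $\phi_k(s)+\frac12s^TB_ks$, where

$$\phi_k(s)=\nabla f_k^Ts+\|c_k+J_k^Ts\|_1-\|c_k\|_1 .$$

Let $\mathcal F_k=\{s:\mathrm{diag}(c_k)(c_k+J_k^Ts)\ge0\}$. Since $|t|\ge\sigma_it$ for every real $t$,

$$\phi_k(s)\ge a_k^Ts,\quad\text{with equality if } s\in\mathcal F_k\text{ and }[s;w]\in N_k\text{ for some }w. \tag{2.3}$$

The Lagrangian Hessian is $W(M)=\nabla^2f+\sum_i(\sigma_i+\lambda_i(M))\nabla^2c_i$, and $\psi_k(s)=a_k^Ts+\frac12s^TW_k(\mathcal M_k)s$. (The terms $\sigma_i\nabla^2c_i$ are missing from (2.11) of [5], but are present in the sentence that follows it.)

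**The Subproblem.** Let $\bar H_k$ be block diagonal with blocks $B_k$ and $\mathrm{diag}(|\lambda_k(\mathcal M_k)|)$. For $\bar s=[s;w]$ define

$$Q_k(\bar s)=a_k^Ts+\tfrac12\bar s^T\bar H_k\bar s,\qquad \Psi_k(\bar s)=\phi_k(s)+\tfrac12\bar s^T\bar H_k\bar s .$$

By (2.3), $\Psi_k\ge Q_k$. We denote by $\bar p_k=[p_k;q_k]$ a global solution of

$$\min\{Q_k(\bar s):\ \bar s\in N_k(\mathcal M_k),\ \|\bar s\|\le\Delta_k\}. \tag{2.4}$$

The *projected Hessian* $H(x)$ is the restriction to $N(x)$ of the quadratic form

$$s^TW(x)s+\textstyle\sum_i|\lambda_i(x)|\,w_i^2,$$

written in an orthonormal basis. Its least eigenvalue is denoted by $e(x)$.

**The Iteration.** The parameters satisfy $0<\zeta<\eta<1$, $0<\gamma_1<1<\gamma_2$ and $\beta_s>0$. For $k=0,1,\dots$:

1. Choose $\mathcal M_k$, $\Gamma_k$ and $[s_k;w_k]\in N_k(\mathcal M_k)$ with $\|s_k\|\le\beta_s\Delta_k$.
2. If $s_k\in\mathcal F_k$ and $\Gamma_k(s_k)=\psi_k(s_k)$, set $u_k=s_k+J_kG_k(\mathcal M_k)^{-1}\vartheta_k$, where $\vartheta_{ki}=-\frac12s_k^T\nabla^2c_{ki}s_k$. Otherwise set $u_k=s_k$.
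3. Let $\rho_k=(\Upsilon(x_k+u_k)-\Upsilon(x_k))/\Gamma_k(s_k)$. If $\rho_k>\zeta$, the iteration is *successful* and $x_{k+1}=x_k+u_k$. Otherwise $x_{k+1}=x_k$.
4. Choose $\Delta_{k+1}$ in $(0,\gamma_1\Delta_k]$ if $\rho_k\le\zeta$, in $[\gamma_1\Delta_k,\Delta_k]$ if $\zeta<\rho_k<\eta$, and in $[\Delta_k,\gamma_2\Delta_k]$ if $\rho_k\ge\eta$.

The matrix $JG^{-1}$ in Step 2 equals the matrix $YR^{-T}$ that [5] forms from a QR factorization of $A$.

**Conditions on the Step.** The *breakpoints* of $s$ are the positive numbers among the ratios $-c_{ki}/\nabla c_{ki}^Ts$. Let $\check\alpha_k(s)$ be the second smallest of their distinct values, or $+\infty$ if there are fewer than two. Define

$$\begin{aligned}
\Psi_k^{(1)}[\bar s]&=\min\{\Psi_k(\tau\bar s):\ \tau\ge0,\ \|\tau\bar s\|\le\Delta_k,\ \tau s\in\mathcal F_k\},\\
\Psi_k^{(2)}[\bar s]&=\min\{\Psi_k(\tau\bar s):\ \tau\ge0,\ \|\tau\bar s\|\le\Delta_k,\ \tau\le\check\alpha_k(s)\}.
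\end{aligned}$$

These are $\Psi_k^*$ and $\Psi_k^\star$ in [5]. With $\beta_{cs},\beta_{df},\beta_{2nd},\beta_q\in(0,1)$, the conditions are as follows.

**(AC.1)** $\Gamma_k(s_k)<\beta_{cs}\Psi_k^{(1)}[\bar g_k(D_k)]$.

**(AC.2)** $\Gamma_k(s_k)<\beta_{df}\Psi_k^{(2)}[\bar g_k(\mathcal D_k)]$.

**(AC.3)** $\Gamma_k(s_k)<\beta_{2nd}\Psi_k^{(1)}[\bar p_k]$. Moreover, if $\Psi_k^{(1)}[\bar p_k]\le\beta_q\Psi_k^{(2)}[\bar g_k(\mathcal M_k)]$, then $B_k=W_k(\mathcal M_k)$, $\Gamma_k(s_k)=\psi_k(s_k)$ and $s_k\in\mathcal F_k$.

Our proof is unchanged if the test in (AC.3) has $\Psi_k^{(1)}$ on its right side.

## 3. Global Convergence Properties

Theorem 3.4 gives complementarity and Theorem 3.5 gives dual feasibility. Theorem 3.9 is the complete result. We assume (AC.1) throughout. Thus $\Gamma_k(s_k)<0$, the values $\Upsilon(x_k)$ are nonincreasing, and $x_k\in\mathcal L$.

Replacing a diagonal entry of $D$ by 1 preserves (AS.1). So $G(\mathcal D)$ is always one of $m+1$ continuous positive definite matrix functions on $\mathcal L$. By compactness, there is $\chi\ge1$ such that, for all $k$ and for both scalings,

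$$\|G_k(M)^{-1}\|,\quad \|\lambda_k(M)\|,\quad \|\bar g_k(M)\|,\quad \|\bar H_k\|,\quad \frac{\det G_k(\mathcal D_k)}{\det G_k}\ \le\ \chi .$$

In particular, $u_k=s_k+O(\|s_k\|^2)$.

We begin by shifting the multipliers.

**LEMMA 3.1.** *Let $y=\sigma+\lambda$. The functions $y$, $\bar g$ and $W$ are continuous on $\mathcal L$, and*

$$Gy=c-J^T\nabla f,\qquad |\lambda_i|\ge\big||y_i|-1\big|,\qquad \mathcal V=\{i:|c_i|<\varepsilon(|y_i|-1)\}. \tag{3.1}$$

*Dual feasibility means $\|y\|_\infty\le1$. Strict complementarity means $|c_i|+\big||y_i|-1\big|>0$ for all $i$.*

*Proof.* Adding $G\sigma=J^TJ\sigma+c$ to $G\lambda=-J^T\nabla f-J^TJ\sigma$ gives the first identity. Hence $y$ is continuous. So are $g=-\nabla f-Jy$, $h_i=|c_i|^{1/2}y_i-\sigma_i|c_i|^{1/2}$ and $W=\nabla^2f+\sum_iy_i\nabla^2c_i$. The other statements follow on substituting $\sigma_i\lambda_i=\sigma_iy_i-1$ into the definitions. □

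Next we estimate the model error

$$E_k\stackrel{\rm def}{=}\Upsilon(x_k+u_k)-\Upsilon(x_k)-\Gamma_k(s_k)=(\rho_k-1)\Gamma_k(s_k).$$

**LEMMA 3.2.** *If $s_k\to0$, then $E_k=o(\|s_k\|)$. If also $\mathcal M_k=D_k$, $s_k\in\mathcal F_k$ and $\Gamma_k(s_k)=\psi_k(s_k)$ for all large $k$, then $E_k=o(\|s_k\|^2)$.*

*Proof.* Taylor expansions are uniform on the compact set $\mathcal L$. The first claim follows, since $\|\cdot\|_1$ is Lipschitz and $u=s+O(\|s\|^2)$.

For the second, let $v=G^{-1}\vartheta=O(\|s\|^2)$ and $\ell=c+J^Ts$. Then $u=s+Jv$ and $J^TJv=\vartheta-D^2v$. By (3.1), $\nabla f^TJv=c^Tv-y^T\vartheta$. Therefore

$$\begin{aligned}
c(x+u)&=\ell-D^2v+o(\|s\|^2),\\
f(x+u)&=f+\nabla f^Ts+c^Tv+\tfrac12s^TWs+o(\|s\|^2).
\end{aligned}$$

By (2.3), $\Gamma(s)=\phi(s)+\frac12s^TWs$, so

$$E=\sum_i\Big(\big|\ell_i-|c_i|v_i\big|-|\ell_i|+c_iv_i\Big)+o(\|s\|^2).$$

For large $k$ we have $\|v\|\le\frac12$. If $|c_i|\ge2|\nabla c_i^Ts|$, then $\sigma_i\ell_i\ge|c_iv_i|$ and the $i$th term vanishes. Otherwise $c_i=O(\|s\|)$, and the term has modulus at most $2|c_iv_i|=O(\|s\|^3)$. □

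The following lemma contains the trust region argument for all three optimality conditions.

**LEMMA 3.3.** *Let $U\subset\mathcal L$, $r\in\{1,2\}$ and $\kappa>0$. Suppose that*

$$-\Gamma_k(s_k)\ge\kappa\min(1,\Delta_k)^r\quad\text{for all large $k$ with } x_k\in U. \tag{3.2}$$

1. *The sum of $\|x_{k+1}-x_k\|^r$ over all $k$ with $x_k\in U$ is finite.*
2. *If $x_k\in U$ for all large $k$, then $\Delta_k\to0$ and $E_k$ is not $o(\Delta_k^r)$.*
3. *If $r=1$ and $U$ is open, then $U$ contains no limit point of $\{x_k\}$.*

*Proof.* 1. Let $\mathcal K$ be the set of successful $k$ with $x_k\in U$. Each large $k\in\mathcal K$ lowers $\Upsilon$ by at least $\zeta\kappa\min(1,\Delta_k)^r$. As $\Upsilon$ is bounded below, $\sum_{k\in\mathcal K}\Delta_k^r<\infty$. Along $\mathcal K$ we have $\|u_k\|=O(\Delta_k)$, and unsuccessful iterations do not move.

2. For large $k$, either $\Delta_{k+1}\le\gamma_1\Delta_k$, or $k\in\mathcal K$ and $\Delta_{k+1}\le\gamma_2\Delta_k$. Since $\Delta_k\to0$ along $\mathcal K$, we obtain $\Delta_{k+1}\le\gamma_1\Delta_k+o(1)$. Hence $\Delta_k\to0$. If $E_k=o(\Delta_k^r)$, then (3.2) gives $\rho_k\to1$. The radii are then eventually nondecreasing, a contradiction.

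3. Suppose that $U$ contains a limit point $x^*$, and hence all points of $\mathcal L$ within some distance $2\omega>0$ of it. Choose $k_0$ such that $\|x_{k_0}-x^*\|<\omega$ and the terms with $k\ge k_0$ in part 1 sum to less than $\omega$. By induction, all later iterates lie within $2\omega$ of $x^*$, and so in $U$. Part 2 gives $\Delta_k\to0$. Lemma 3.2 then gives $E_k=o(\Delta_k)$, which contradicts part 2. □

**THEOREM 3.4.** *If (AC.1) holds, then $\bar g_k(D_k)\to0$ and every limit point satisfies complementarity.*

*Proof.* Let $0\le\tau\le1/\chi$. By (2.2), $|\tau\nabla c_i^Tg|\le|c_i|$, so $\tau g\in\mathcal F_k$. By (2.2) and (2.3),

$$\Psi_k(\tau\bar g)\le-\tau\|\bar g\|^2+\tfrac12\chi\tau^2\|\bar g\|^2\le-\tfrac12\tau\|\bar g\|^2 .$$

Taking $\tau=\min(1/\chi,\Delta_k/\|\bar g\|)$ and using (AC.1), we get

$$-\Gamma_k(s_k)\ge\tfrac12\beta_{cs}\|\bar g_k\|\min(\|\bar g_k\|/\chi,\ \Delta_k). \tag{3.3}$$

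Thus, for each $\omega>0$, (3.2) holds with $r=1$ on the open set $\{x:\|\bar g(x)\|>\omega\}$. By Lemma 3.3, $\bar g$ vanishes at every limit point. Continuity and compactness give $\bar g_k\to0$. □

Now suppose that strict complementarity holds at every limit point. By Lemma 3.1 and compactness, there is $\delta>0$ such that

$$|c_{ki}|+|\lambda_{ki}|\ \ge\ |c_{ki}|+\big||y_{ki}|-1\big|\ \ge\ \delta\quad\text{for all $i$ and all large $k$.} \tag{3.4}$$

**THEOREM 3.5.** *Assume (AC.1), (AC.2) and strict complementarity at every limit point. Then every limit point is a Kuhn-Tucker point, and $\mathcal D_k=D_k$ for all large $k$. In particular, $\bar g_k(\mathcal D_k)\to0$.*

*Proof.* By (3.1), the set $U=\{x:\mathcal V(x)\ne\emptyset\}$ is open. We verify (3.2) with $r=1$. Let $k$ be large and $x_k\in U$, and mark with a hat the quantities formed with $\mathcal D_k$. From (3.1) and (3.4),

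$$|y_\imath|-1\ge\delta'\stackrel{\rm def}{=}\delta/(1+\varepsilon). \tag{3.5}$$

The systems $G\lambda=-J^Ta$ and $\hat G\hat\lambda=-J^Ta$ differ only in column $\imath$. By Cramer's rule, $\hat\lambda_\imath\det\hat G=\lambda_\imath\det G$. Since $\lambda_\imath=y_\imath-\sigma_\imath$, it follows that $\hat\lambda_\imath$ has the sign of $y_\imath$ and that $|\hat\lambda_\imath|\ge\delta'/\chi$. Hence

$$|\hat\lambda_\imath|-y_\imath\hat\lambda_\imath\le-\delta'^2/\chi .$$

By (2.2), $\nabla c_\imath^T\hat g=\hat\lambda_\imath$, and $\nabla c_i^T\hat g=|c_i|\hat\lambda_i$ for $i\ne\imath$. So only the index $\imath$ can give a breakpoint below $1/\chi$, and $\check\alpha_k(\hat g)\ge1/\chi$. For $0\le\tau\le1/\chi$, bound the $\imath$th term of $\phi_k$ by the triangle inequality and substitute $a=-g-J\lambda$:

$$\begin{aligned}
\phi_k(\tau\hat g)&\le\tau\big(a^T\hat g-\sigma_\imath\hat\lambda_\imath+|\hat\lambda_\imath|\big)\\
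&=\tau\Big(-g^T\hat g-\sum_{i\ne\imath}h_i\hat h_i+|\hat\lambda_\imath|-y_\imath\hat\lambda_\imath\Big)\ \le\ \tau\big(\chi\|\bar g_k\|-\delta'^2/\chi\big).
\end{aligned}$$

Put $\kappa=\delta'^2/(4\chi)$. Since $\bar g_k\to0$, for large $k$ we have

$$\Psi_k(\tau\bar g_k(\mathcal D_k))\le-2\kappa\tau+\tfrac12\chi^3\tau^2 .$$

The value $\tau=\min(1/\chi,2\kappa/\chi^3)\min(1,\Delta_k)$ is admissible in $\Psi_k^{(2)}$, and it makes the right side at most $-\kappa\tau$. Now (AC.2) gives (3.2), so $U$ contains no limit point.

If $|y_i|>1$ at a limit point, then $\lambda_i\ne0$ there. Complementarity forces $c_i=0$, which puts the point in $U$. Hence $\|y\|_\infty\le1$ at every limit point. It follows that $\limsup\|y_k\|_\infty\le1$, so (3.5) fails for large $k$. Thus $\mathcal V_k=\emptyset$ for all large $k$. □

We turn to second-order optimality. The next lemma shows that a short solution of (2.4) loses little by being cut back to $\mathcal F_k$.

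**LEMMA 3.6.** *Under the assumptions of Theorem 3.5, there is $K>0$ such that, for all large $k$,*

$$\Psi_k^{(1)}[\bar p_k]\le\frac{Q_k(\bar p_k)}{(1+K\|\bar p_k\|)^2}. \tag{3.6}$$

*If also (AC.3) holds, $\bar p_k\to0$ and $s_k\to0$, then $E_k=o(\|s_k\|^2)$.*

*Proof.* For large $k$, $\mathcal M_k=D_k$. By (2.2), the first-order condition for (2.4) is

$$(\bar H+\mu I)\bar p=\bar g+Av\quad\text{for some }\mu\ge0,\ v\in\Re^m .$$

Multiplying by $A^T$, which annihilates $\bar p$ and $\bar g$, gives $Gv=A^T\bar H\bar p$. So $v=O(\|\bar p\|)$. The last $m$ equations read $(|\lambda_i|+\mu)q_i=|c_i|^{1/2}(\lambda_i-v_i)$. Since $\nabla c_i^Tp=|c_i|^{1/2}q_i$, they imply

$$|\lambda_i|\,|\nabla c_i^Tp|\le|c_i|\,(|\lambda_i|+|v_i|).$$

Add $|c_i|\,|\nabla c_i^Tp|$ to both sides and divide by $|c_i|+|\lambda_i|\ge\delta$. For a constant $K$ independent of $k$,

$$|\nabla c_i^Tp|\le|c_i|\Big(1+\frac{|v_i|+|\nabla c_i^Tp|}{\delta}\Big)\le|c_i|\,(1+K\|\bar p\|).$$

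Hence $\tau p\in\mathcal F_k$ for $\tau=1/(1+K\|\bar p\|)$. Also $a^Tp\le0$, because $Q_k(\bar p)\le Q_k(-\bar p)$. Therefore $\Psi_k(\tau\bar p)=Q_k(\tau\bar p)\le\tau^2Q_k(\bar p)$, which proves (3.6).

Since $\Psi_k\ge Q_k$, we have $Q_k(\bar p_k)\le\Psi_k^{(2)}[\bar g_k]\le0$. If $\bar p_k\to0$, then (3.6) gives, for large $k$,

$$\Psi_k^{(1)}[\bar p_k]\le\beta_qQ_k(\bar p_k)\le\beta_q\Psi_k^{(2)}[\bar g_k].$$

So the test in (AC.3) is met, and the second part of Lemma 3.2 applies. □

The least eigenvalue $e(x)$ need not be continuous, but its sign is stable.

**LEMMA 3.7.** *Let strict complementarity hold at $x^*\in\mathcal L$, and let $e(x^*)\ne0$. Then, on a neighborhood of $x^*$, $e$ has the sign of $e(x^*)$ and is bounded away from zero.*

*Proof.* For a fixed $\nu\in\{-1,1\}^m$, let $e_\nu(x)$ be the minimum of

$$s^TW(x)s+\textstyle\sum_i|y_i(x)-\nu_i|\,w_i^2$$

over the unit sphere of $N(x)$. By (AS.1), the projector onto $N(x)$ is continuous, so $e_\nu$ is continuous by Lemma 3.1. Near $x^*$ we have $e(x)=e_\nu(x)$ with $\nu=\sigma(x)$, and this $\nu$ agrees with $\sigma(x^*)$ wherever $c_i(x^*)\ne0$. It suffices to show that $e_\nu(x^*)$ has the same sign for all these finitely many $\nu$.

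If $c_i(x^*)=0$, then $w_i$ does not occur in the equations defining $N(x^*)$. Its coefficient $|y_i(x^*)-\nu_i|$ is positive by strict complementarity. So each form at $x^*$ is the direct sum of a positive definite form and a form independent of $\nu$. The claim follows. □

**LEMMA 3.8** (Moré and Sorensen [8]). *Let $U$ be a neighborhood of an isolated limit point $x^*$. If $x_{k+1}-x_k\to0$ along the indices with $x_k\in U$, then $x_k\to x^*$.*

*Proof.* Choose $\omega>0$ so that the points of $\mathcal L$ within $2\omega$ of $x^*$ lie in $U$ and include no other limit point. Only finitely many $k$ satisfy $\omega\le\|x_k-x^*\|\le2\omega$. So, for large $k$, $\|x_k-x^*\|<\omega$ implies $\|x_{k+1}-x^*\|<\omega$. The sequence therefore stays in this ball eventually, and $x^*$ is its only limit point. □

We can now prove Theorem 3.14 of [5].

**THEOREM 3.9.** *Let $f$ and $c$ be twice continuously differentiable, $\mathcal L$ compact and $\{B_k\}$ bounded, and let (AS.1) hold. Let $\{x_k\}$ be generated by TRASM.*

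1. *If (AC.1) holds, then $\bar g_k(D_k)\to0$.*
2. *Suppose that (AC.1) and (AC.2) hold, with strict complementarity at every limit point.*

   (a) *Then $\bar g_k(\mathcal D_k)\to0$.*

   (b) *Suppose also that (AC.3) holds and that $B_k=W_k$ for large $k$. Then:*

   - (i) *$H(x^*)$ is positive semidefinite at some limit point $x^*$.*
   - (ii) *$H(x^*)$ is positive semidefinite at every isolated limit point $x^*$.*
   - (iii) *If $H(x^*)$ is nonsingular at an isolated limit point $x^*$, it is positive definite. If, further, $\Psi_k([s_k;w_k])<\beta_0\Psi_k^{(1)}[\bar p_k]$ for some $\beta_0>0$ and all large $k$, then $x_k\to x^*$, all iterations are eventually successful, and $\{\Delta_k\}$ is bounded away from zero.*

*Proof.* Parts 1 and 2(a) are Theorems 3.4 and 3.5. In 2(b), for large $k$, we have $\mathcal M_k=D_k$, and the least eigenvalue of $\bar H_k$ restricted to $N_k$ is $e(x_k)$.

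*(i) and (ii).* If (i) fails, let $S$ be the set of all limit points. If (ii) fails at $x^*$, let $S=\{x^*\}$. In either case $S$ is compact and $e<0$ on $S$. By Lemma 3.7, there are $\kappa>0$ and a neighborhood $U$ of $S$ on which $e\le-\kappa$.

For large $k$ with $x_k\in U$, an eigenvector of length $\Delta_k$ and suitable sign shows that $Q_k(\bar p_k)\le-\frac12\kappa\Delta_k^2$. By (AC.3) and (3.6),

$$-\Gamma_k(s_k)\ge\frac{\beta_{2nd}\,\kappa\,\Delta_k^2}{2(1+K\Delta_k)^2}\ge\frac{\beta_{2nd}\,\kappa}{2(1+K)^2}\min(1,\Delta_k)^2 .$$

So Lemma 3.3 applies with $r=2$.

Moreover, $x_k\in U$ for all large $k$. In the first case this holds because $U$ is a neighborhood of all limit points. In the second it follows from part 1 of Lemma 3.3 and Lemma 3.8. By part 2 of Lemma 3.3, $\Delta_k\to0$, so $\bar p_k\to0$ and $s_k\to0$. Lemma 3.6 gives $E_k=o(\Delta_k^2)$, which contradicts part 2 of Lemma 3.3.

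*(iii).* Positive definiteness follows from (ii). By Lemma 3.7, $e\ge\kappa>0$ on a neighborhood $U$ of $x^*$. For large $k$ with $x_k\in U$, (2.2) gives

$$Q_k(\bar s)\ge-\|\bar g_k\|\,\|\bar s\|+\tfrac12\kappa\|\bar s\|^2\quad\text{for all }\bar s\in N_k .$$

Now $Q_k(\bar p_k)\le0$ and, by hypothesis, $Q_k([s_k;w_k])\le\Psi_k([s_k;w_k])<0$. Hence

$$\|\bar p_k\|\le2\|\bar g_k\|/\kappa,\qquad \|s_k\|\le2\|\bar g_k\|/\kappa. \tag{3.7}$$

Since $\bar g_k\to0$, Lemma 3.8 gives $x_k\to x^*$. So (3.7) holds for all large $k$, and Lemma 3.6 gives $E_k=o(\|s_k\|^2)$.

On the other hand, (3.3), (3.7) and $\Delta_k\ge\|s_k\|/\beta_s$ show that $-\Gamma_k(s_k)$ is at least a fixed positive multiple of $\|s_k\|^2$. Hence $\rho_k\to1$. From some point on, every iteration is successful and $\Delta_{k+1}\ge\Delta_k$. □

**The Two Hypotheses.** The following examples are not part of the proof. They justify the two readings stated in §1. In both, $t\in(0,1)$ exceeds $\beta_{cs}$, $\beta_{df}$ and $\beta_{2nd}$, the model is $\Gamma_k=\phi_k+\frac12s^TB_ks$, and $u_k=s_k$. Also $\rho_k=1$, so the radius can be kept at a constant $\Delta>\max(5/\beta_q,1/\beta_s)$.

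*In (AC.2), $\Psi^{(2)}$ cannot be replaced by $\Psi^{(1)}$.* Take $f(x)=2x+\frac12x^2$, $c(x)=x$, $x_0=1$, $B_k=1$ and $s_k=-tx_k$. The model is convex and increasing on $\mathcal F_k=[-x_k,\infty)$, and $\Psi_k\ge\Gamma_k$. Thus, for every direction $\bar s$,

$$\Gamma_k(s_k)\le t\,\Gamma_k(-x_k)\le t\,\Psi_k^{(1)}[\bar s],\qquad \Gamma_k(-x_k)<0 .$$

So (AC.1) and the modified (AC.2) hold. But $x_k\to0$, where $y=-2$. Strict complementarity holds there, while $\|\bar g_k(\mathcal D_k)\|\to3/\sqrt2$.

*In 2(b), the assumption $B_k=W_k$ cannot be omitted.* In the variables $(\xi,z)$, take $f=\frac12\xi^2-\frac12z^2+z^4$ and $c=[1+z;1-z]$. At $x_k=(\xi,0)$ with $0<\xi\le1$, choose $B_k=\mathrm{diag}(1,-\xi^2/\Delta)$ and $s_k=(-t\xi,0)$. Then $\lambda_k=0$, $\mathcal D_k=D_k$, and

$$\Psi_k^{(1)}[\bar g_k]=\Psi_k^{(2)}[\bar g_k]=-\tfrac12\xi^2,\qquad \Gamma_k(s_k)<-\tfrac12t\xi^2 .$$

Every solution of (2.4) lies on the boundary $p_1^2+3p_2^2=\Delta^2$ and has $|p_1|\le\xi$, so $|p_2|\ge\Delta/2$. Since $\tau p\in\mathcal F_k$ requires $\tau|p_2|\le1$,

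$$\Psi_k^{(1)}[\bar p_k]\ge-\frac{5\xi^2}{2\Delta}>-\tfrac12\beta_q\xi^2 .$$

The test in (AC.3) is therefore never met, and (AC.1)–(AC.3) all hold. Yet the iterates converge to the origin, where $c=[1;1]$ and $W=\mathrm{diag}(1,-1)$.

## 4. Conclusion

Once the multipliers are shifted by $\mathrm{sgn}(c)$, the failure of complementarity is an open condition, and so is the release of a constraint. The convergence theorem for TRASM then reduces to three lower bounds on the predicted decrease, each of which is passed to Lemma 3.3.

The proofs of Theorems 3.4 and 3.5 use second derivatives only to handle the correction step. They remain valid for continuously differentiable $f$ and $c$ when $u_k=s_k$. The local rate of convergence is not addressed here.

## References

[1] T. F. Coleman and Y. Li, *An interior trust region approach for nonlinear minimization subject to bounds*, SIAM Journal on Optimization, 6 (1996), pp. 418–445.

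[2] R. Fletcher, *Second order corrections for non-differentiable optimization*, in Numerical Analysis, G. A. Watson, ed., Springer-Verlag, Berlin, 1982.

[3] T. Glad and E. Polak, *A multiplier method with automatic limitation of penalty growth*, Mathematical Programming, 17 (1979), pp. 140–155.

[4] Y. Li, *A trust region and affine scaling method for nonlinearly constrained minimization*, Tech. Rep. TR94-1463, Computer Science Department, Cornell University, 1994.

[5] Y. Li, *On global convergence of a trust region and affine scaling method for nonlinearly constrained minimization*, Tech. Rep. 94-197, Cornell Theory Center, 1994.

[6] P. Manns, *Convergence of trust-region algorithms in metric spaces*, arXiv:2412.11991.

[7] J. J. Moré, *Recent developments in algorithms and software for trust region methods*, in Mathematical Programming: The State of the Art, A. Bachem, M. Grötschel and B. Korte, eds., Springer-Verlag, Berlin, 1983.

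[8] J. J. Moré and D. C. Sorensen, *Computing a trust region step*, SIAM Journal on Scientific and Statistical Computing, 4 (1983), pp. 553–572.

[9] G. A. Shultz, R. B. Schnabel and R. H. Byrd, *A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties*, SIAM Journal on Numerical Analysis, 22 (1985), pp. 47–67.
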